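# Which conditional probability tables make posterior inference often difficult?

Claude

*Autonomous unpublished manuscript*

## 1 Posterior inference and the choice of tables

### 1.1 Posterior inference on typical evidence

Take a Bayesian network on binary variables, with one query variable $X$ and a set $Y$ of observed variables. The task studied here is to estimate
$$P(X=1\mid Y=y)$$
to additive error less than $\epsilon$. The evidence $y$ is drawn from the network itself, and the algorithm may fail on a set of evidence values of probability less than $\rho$.

Matheos [1] proved that if one-way functions exist, this cannot be done in polynomial time for $\epsilon<1/2$ and $\rho<1/4$. His networks contain a circuit for a pseudorandom generator, made of deterministic gates. Many models contain no such gates. Their variables influence one another weakly, and often only positively. This report asks which conditional probability tables are enough for hardness.

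### 1.2 Summary of the results

Fix a finite set $\Gamma$ of rational tables that includes the root priors $0,1/2,1$. Consider all networks built from $\Gamma$, with no bound on out-degree.

1. **A classification.** Assume that learning parity with noise (LPN) is hard. Then inference is hard for all $\epsilon,\rho<1/2$ exactly when $\Gamma$ lies outside four explicit families: unary, affine, conjunctive and disjunctive.
2. **Arbitrarily weak interactions suffice.** Outside those families and the noisy parities, hardness follows from any one-way function in $\mathbf{NC}^1$. For example, it holds when every non-root variable has the table $\frac12+10^{-100}(a+b-1)$. For tables this weak, the assumption is also necessary for explicit hard instances.
3. **A larger failure probability.** In the setting of item 2, hardness holds for every $\rho<1-1/\lceil 1/(2\epsilon)\rceil$. For the class of networks in [1], this range follows from an arbitrary one-way function.

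The main step is unconditional. Each $\Gamma$ in item 2 can produce evidence that reveals any chosen function of a constant number of hidden bits, and almost nothing else about them.

## 2 Background for the main results

### 2.1 Networks over a library of tables

**Definition 1.** A **table** is a function $g:\{0,1\}^k\to[0,1]\cap\mathbb Q$, giving the probability that a node equals 1 for each assignment to its parents. A **library** is a finite set $\Gamma$ of tables containing the zero-input tables $0,1/2,1$. A **$\Gamma$-network** is a Bayesian network in which each node has an ordered list of distinct parents and a table from $\Gamma$. A **coin** is a root with prior $1/2$.

I identify a table with its multilinear extension. If the parents are independent and equal 1 with probabilities $u_1,\dots,u_k$, the child equals 1 with probability $g(u_1,\dots,u_k)$.

**Definition 2.** A table is a **$w$-monomial** if, for some real $c$ and some possibly empty set $S$,
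$$g(a)=w+c\prod_{i\in S}(a_i-w).$$
A library is

- **unary** if each table depends on at most one input;
- **conjunctive** if each table is a $0$-monomial;
- **disjunctive** if each table is a $1$-monomial;
- **affine** if each table is a $\frac12$-monomial with entries in $\{0,\frac12,1\}$;
- **noisy-parity** if each table is a $\frac12$-monomial, and the library is neither unary nor affine;
- **generic** if it is none of the above.

A $0$-monomial is the AND of some parents and an independent random bit. A $1$-monomial is the corresponding OR, and a $\frac12$-monomial is the corresponding XOR. None of these is strictly increasing in each of two inputs, so any library containing such a table is generic. A two-parent noisy-OR with link probabilities in $(0,1)$ is an example.

### 2.2 Typical-case algorithms and earlier hardness results

**Definition 3.** A **$\Gamma$-schema** $I$ is a $\Gamma$-network with a single query node $X$ and observed nodes $Y$. Write $p_I(y)=P(X=1\mid Y=y)$. An **$(\epsilon,\rho)$-algorithm for $\Gamma$** is a probabilistic polynomial-time (PPT) algorithm $A$ such that, for every $\Gamma$-schema $I$,
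$$\Pr\big[|A(I,y)-p_I(y)|<\epsilon\big]\ge 2/3$$
for all $y$ in some set of probability greater than $1-\rho$.

The deterministic and probabilistic typical-case algorithms of [1] both meet this definition when they run in polynomial time.

**Definition 4.** An **ensemble** is a sequence of schemas $I_n$ produced from $1^n$ by a PPT procedure. It is **explicit** if the procedure is deterministic. It is **$(\epsilon,\nu)$-hard** if every PPT algorithm $A$ satisfies
$$\limsup_{n\to\infty}\ \Pr\big[|A(I_n,Y)-p_{I_n}(Y)|<\epsilon\big]\le\nu .$$
The probability is over $I_n$, the evidence $Y$ drawn from it, and the randomness of $A$. Algorithms run on ensembles also receive $1^n$.

An $(\epsilon,\nu)$-hard ensemble rules out $(\epsilon,\rho)$-algorithms for all $\rho<1-\nu$. Indeed, the median of $2n+1$ runs of such an algorithm would succeed with probability at least $1-\rho-o(1)$.

Dagum and Luby [2] proved NP-hardness for worst-case evidence. For typical evidence and unrestricted samplers, the connection with one-way functions goes back to Impagliazzo and Luby [3] and Impagliazzo and Levin [4]. Matheos [1] proved hardness for networks of in-degree two with entries in $\{0,\frac12,1\}$. More recently, Liu [5] showed that, unless $\mathbf{SZK}=\mathbf{BPP}$, no efficient Bayesian decision rule can guarantee more than the no-information approximation ratio on all sampler circuits.

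These typical-case results let the model perform arbitrary Boolean computation. Fault tolerance cannot extend them to all tables, because sufficiently noisy gates cannot compute reliably [6]. For deterministic gates with free constants, the unary, affine, conjunctive and disjunctive families are familiar from Post's lattice [7]. I know of no earlier classification of typical-case inference by the tables allowed.

### 2.3 Cryptographic assumptions

All function families below are computed by circuits that can be built in time $\operatorname{poly}(n)$. A family is in $\mathbf{NC}^1$ if the circuits have bounded fan-in and depth $O(\log n)$. It is in $\mathbf{NC}^0$ if each output bit depends on $O(1)$ input bits. Two sequences of distributions are *indistinguishable* if every PPT test has advantage $o(1)$.

**Definition 5.** A family $f_n$ is **one-way** if every PPT algorithm, given $f_n(r)$ for uniform $r$, finds a preimage with probability $n^{-\omega(1)}$. It is **distributionally one-way** if there is a constant $c$ such that, for every PPT $B$ and all large $n$, the pairs $(r,f_n(r))$ and $(B(f_n(r)),f_n(r))$ have total variation distance greater than $n^{-c}$. A **pseudorandom generator** (PRG) is a family whose output on a uniform seed is indistinguishable from uniform, and whose output length minus seed length tends to infinity.

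**Proposition 1.** (Known results.)

1. A one-way function implies a PRG [8].
2. A one-way function in $\mathbf{NC}^1$ implies a PRG in $\mathbf{NC}^0$ ([9], using [10]).
3. A distributionally one-way function implies a one-way function [3]. The transformation uses linear hashing and a direct product, and preserves membership in $\mathbf{NC}^1$ (see [10]).

In items 1 and 2, running $n$ copies on independent seeds gives the length condition of Definition 5 without changing locality.

**Definition 6.** The **LPN assumption** states that there is a rational $\tau\in(0,\frac12)$ such that, for every integer $C\ge1$, the pair $(\mathbf A,\mathbf A\mathbf s+\mathbf e)$ is indistinguishable from uniform. Here $\mathbf A\in\mathbb F_2^{Cn\times n}$ and $\mathbf s\in\mathbb F_2^n$ are uniform, and $\mathbf e$ has independent Bernoulli$(\tau)$ entries.

By adding independent noise, the same then holds for every rational rate in $[\tau,\frac12)$.

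### 2.4 Gadgets and encodings

**Definition 7.** A **gadget** is a $\Gamma$-network with some additional parentless input nodes, which have no tables, and a list of non-input nodes called outputs. Write $W(x)$ for its random output on input $x$. It is an **$\eta$-encoding** of a function $f$ if:

- *(Hiding.)* Whenever $f(x)=f(x')$, the laws of $W(x)$ and $W(x')$ are within $\eta$ in total variation.
- *(Revealing.)* Some map recovers $f(x)$ from $W(x)$ with error probability at most $\eta$, for every $x$.

This is the notion of statistical randomized encoding from [10, 11], with the encoder required to be a $\Gamma$-network.

## 3 Main result

**Theorem 2.** Let $\Gamma$ be a library, let $0<\epsilon<\frac12$, and put $m=\lceil 1/(2\epsilon)\rceil$.

- **(a)** If $\Gamma$ is generic and a one-way function exists in $\mathbf{NC}^1$, then for every $\nu>1/m$ there is an explicit $(\epsilon,\nu)$-hard ensemble of $\Gamma$-schemas.
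- **(b)** If $\Gamma$ contains NAND, the same conclusion follows from any PRG, and hence from any one-way function.
- **(c)** If $\Gamma$ is generic or noisy-parity and the LPN assumption holds, there is an $(\epsilon,\frac12)$-hard ensemble of $\Gamma$-schemas.

**Corollary 3.** Under the LPN assumption, a library has an $(\epsilon,\rho)$-algorithm for some $\epsilon,\rho<\frac12$ if and only if it is unary, affine, conjunctive or disjunctive.

The corollary combines part (c) with Theorem 8 below.

Part (b) replaces the condition $\rho<1/4$ of [1] by $\rho<1-1/m$, under the same assumption. It is the easy part of the theorem, and the main contribution is (a) and (c).

The constant $1/m$ cannot be lowered when $1/(2\epsilon)$ is not an integer. In that case every point of $[0,1]$ is at distance less than $\epsilon$ from one of the $m$ numbers $(2j+1)/(2m)$. On any ensemble, one of these constant answers therefore succeeds with probability at least $1/m$ for infinitely many $n$.

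The proof rests on the following unconditional result.

**Theorem 4.** Fix a generic library $\Gamma$ and a function $f:\{0,1\}^k\to\{0,1\}$. For every $\eta\in(0,1)$, an $\eta$-encoding of $f$ can be built in time $\operatorname{poly}(1/\eta)$.

### 3.1 From encodings to hard schemas

*Proof.* (Theorem 2, assuming Theorem 4.)

**Proof outline.** I will construct a hidden index $J$ that fixes the posterior of $X$, and a string $F$ that determines $J$ but conceals it from efficient algorithms. The evidence $Y$ will carry essentially the same information as $F$. An accurate estimate of the posterior would then disclose $J$.

**A sufficient condition for hardness.** Consider an ensemble $I=I_n$, and let $J$ and $F$ be functions of its nodes, with $J$ ranging over a fixed finite set. Let $\pi_j\in[0,1]$ be rational constants that are pairwise more than $2\epsilon$ apart. Suppose that:

1. $P(X=1\mid I,J,F)=\pi_J$.
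2. Some function $\hat J$ of $(I,Y)$ equals $J$ with probability $1-o(1)$.
3. A PPT simulator produces $Y'$ from $(I,F)$ so that $(I,X,J,Y')$ and $(I,X,J,Y)$ have total variation distance $o(1)$.
4. Every PPT algorithm given $(I,F)$ outputs $J$ with probability at most $\nu+o(1)$.

I claim that the ensemble is $(\epsilon,\nu)$-hard.

For any set $E$ of schema–evidence pairs, condition 1 gives $\mathbb E[(X-\pi_J)1_E(I,Y')]=0$. Conditions 3 and 2 let us replace $Y'$ by $Y$, and then $J$ by $\hat J$, at a cost of $o(1)$ uniformly in $E$. Conditioning on $(I,Y)$ now gives
$$\mathbb E\big[(p_I(Y)-\pi_{\hat J})\,1_E(I,Y)\big]=o(1).$$
Apply this to the set where the difference is positive, and to its complement. Using condition 2 again,
$$\mathbb E\,|p_I(Y)-\pi_J|=o(1).\tag{1}$$

Choose $\zeta>0$ so that the $\pi_j$ are more than $2(\epsilon+\zeta)$ apart. By (1), $|p_I(Y)-\pi_J|<\zeta$ with probability $1-o(1)$. On that event, any answer within $\epsilon$ of $p_I(Y)$ is closer to $\pi_J$ than to any other $\pi_j$.

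Given an inference algorithm $A$, run it on $(I,Y')$ and round its answer to the nearest $\pi_j$. By condition 3, this finds $J$ with at least the success probability of $A$, less $o(1)$. Condition 4 proves the claim.

**Attaching encodings.** Suppose that $F$ has $L=\operatorname{poly}(n)$ bits, each a function of $O(1)$ nodes of a base network. Suppose also that these functions have $\eta$-encodings that can be built in time $\operatorname{poly}(1/\eta)$. Attach an encoding of each bit with $\eta=1/(nL)$, and let $Y$ consist of all their outputs.

Then $F$ can be recovered from $Y$ with error probability at most $1/n$. Condition 2 therefore holds whenever $(I,F)$ determines $J$ with error $o(1)$.

For condition 3, the simulator runs the $i$th gadget on any argument at which the $i$th function takes the value $F_i$. Given all the base nodes, the gadgets are independent. Hiding thus bounds the total variation error by $L\eta=1/n$. Sampling rational probabilities with fair bits adds an exponentially small error.

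**Construction for (a) and (b).** Let $X$ be a coin, and consider $J\in\{0,\dots,m-1\}$ with
$$P(J=j\mid X=1)=\frac{2j}{m(m-1)},\qquad P(J=j\mid X=0)=\frac{2(m-1-j)}{m(m-1)}.$$
Then $J$ is uniform and $P(X=1\mid J=j)=j/(m-1)$. These values are more than $2\epsilon$ apart because $m-1<1/(2\epsilon)$.

Replace the two conditional laws by sufficiently close dyadic ones. Now $J$ is a function of $X$ and $O(1)$ further coins. The numbers $\pi_j=P(X=1\mid J=j)$ are still more than $2\epsilon$ apart, and $\max_jP(J=j)\le\nu$.

Let $F$ consist of $m$ strings of equal length. String number $J$ is the output of a PRG on fresh coins, and the others are fresh uniform strings. This extends the pseudorandom-or-uniform mixture used in [1].

Condition 1 holds because $F$ is independent of $X$ given $J$. A uniform string lies in the range of the PRG with probability $o(1)$, so $F$ determines $J$ with error $o(1)$. Given any value of $J$, the string $F$ is indistinguishable from a uniform string $U$. Hence every PPT algorithm $B$ satisfies
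$$\Pr[B(F)=J]=\sum_jP(J=j)\Pr[B(U)=j]+o(1)\le\nu+o(1).$$
The schema is computable from $1^n$, so this is condition 4.

For (b), compute $F$ with NAND gates and take $Y=F$. For (a), use the PRG in $\mathbf{NC}^0$ from Proposition 1. The base network consists only of coins, and each bit of $F$ depends on $O(1)$ of them. Attach the encodings from Theorem 4.

**Construction for (c).** A *noise unit* will be a bit of fixed probability $p\notin\{0,\frac12,1\}$. A noisy-parity library has a table with such an entry, so a node with suitable constant parents serves. For a generic library, use the AND of two coins, regarded as a function of those two nodes.

Fix an even $t\ge2$ with $(1-2p)^t\le1-2\tau$. The XOR of $t$ independent units has rate $\tau'\in[\tau,\frac12)$. Fix an integer $C$ with $C(1-h_2(\tau'))>1$, where $h_2$ is binary entropy.

The ensemble draws uniform $\mathbf A\in\mathbb F_2^{Cn\times n}$ and $\mathbf c\in\mathbb F_2^{Cn}$. The base network has coins $X$ and $\mathbf s$, and $t$ units for each entry of a noise vector $\mathbf e$. Put
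$$\mathbf b=\mathbf A\mathbf s+X\mathbf c+\mathbf e .$$
Each $b_i$ is a sum $v_1+\dots+v_l$ over $\mathbb F_2$ of coins and units. Using fresh coins $r_j$, include in $F$ the standard encoding of this sum:
$$v_1+r_1,\quad r_1+v_2+r_2,\quad\dots,\quad r_{l-1}+v_l .$$
Given the $v_j$, these bits are uniform subject to summing to $b_i$.

Take $J=X$, $\pi_0=0$ and $\pi_1=1$. Condition 1 is immediate.

With probability $1-o(1)$, the true codeword is within relative distance $\tau'+n^{-1/3}$ of $\mathbf b$. The codeword of each incorrect pair $(\mathbf s',X')$ is that close with probability at most $2^{-Cn(1-h_2(\tau')-o(1))}$. A union bound over $2^{n+1}$ pairs shows that $(I,F)$ determines $X$ with error $o(1)$.

The pair $(I,F)$ can be sampled from $(\mathbf A,\mathbf c,\mathbf b)$. By LPN, replacing $\mathbf A\mathbf s+\mathbf e$ by a uniform vector changes any efficient predictor's success probability by $o(1)$. After this replacement, its input is independent of $X$. So condition 4 holds with $\nu=\frac12$.

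It remains to attach encodings. Each bit of $F$ depends on at most four nodes, so Theorem 4 covers generic libraries. For a noisy-parity library, each bit is a parity of two or three nodes. Fixing the other inputs of a non-unary table gives a two-input XOR with independent noise of rate different from $\frac12$. Composing two of these gives a three-input XOR of the same kind. Taking $O(1/\eta)$ independent copies gives an $\eta$-encoding. $\square$

### 3.2 Encodings from a generic library

The proof of Theorem 4 has four steps. I extract a two-input gate with nonvanishing derivatives, and build from it an adder for weak signals. I then encode quadratic polynomials modulo a prime, and finally pass from quadratics to arbitrary functions. Throughout, $\Gamma$ is generic, and constants may depend on it.

Call a table *derived* if it gives the output probability of some one-output gadget. Derived tables are closed under composition, using separate copies of the gadgets. In particular, any input may be fixed to $0$, $\frac12$ or $1$.

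**Lemma 5.** There are a derived two-input table $G$ and a constant $\kappa>0$ such that, on $[0,1]^2$,
$$\kappa\le G\le1-\kappa,\qquad 0<|\partial_1G|\le\tfrac14,\qquad 0<|\partial_2G|\le\tfrac14 .$$

*Proof.* Let $\mathcal U$ be the set of nonconstant derived one-input tables, viewed as affine maps of $[0,1]$ into itself. It is nonempty and closed under composition. I will use twice the fact that a nonzero polynomial of degree at most two in each variable cannot vanish on all of $\{0,\frac12,1\}^k$.

**The maps in $\mathcal U$ have no common fixed point.** Suppose that they all fix $w\in[0,1]$. Let $h\in\Gamma$ depend on $a_i$, and write
$$h=h_0(z)+h_1(z)(a_i-w),$$
where $z$ lists the other inputs and $h_1\ne0$. At a grid point $z$ with $h_1(z)\neq0$, the restriction of $h$ lies in $\mathcal U$, so $h_0(z)=w$. Thus $(h_0-w)h_1$ vanishes on the grid and is the zero polynomial. Hence $h_0=w$.

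So $a_i-w$ divides $h-w$ for every input on which $h$ depends. By multilinearity, every table in $\Gamma$ is a $w$-monomial.

Some table depends on two inputs. Fixing its other inputs to a Boolean value different from $w$ gives a derived table $g(u,v)=w+c(u-w)(v-w)$ with $c\neq0$. Take any $T(u)=w+\sigma(u-w)$ in $\mathcal U$, and feed two copies of $T$ from the same bit $a$. The resulting derived table is
$$g(T(a),T(a))=w+c\sigma^2\big((1-2w)(a-w)+w(1-w)\big),\qquad a\in\{0,1\}.$$
If $w\ne\frac12$, this table is nonconstant. Its affine extension must then fix $w$, which forces $w(1-w)=0$. Therefore $w\in\{0,\frac12,1\}$, contradicting that $\Gamma$ is generic.

**Avoiding a finite set.** The only affine self-maps of $[0,1]$ with slope $\pm1$ both fix $\frac12$. So $\mathcal U$ contains a strict contraction $T$, with fixed point $p$, and it also contains a map $T'$ with $T'(p)\ne p$. The points $T^j(T'(p))$, $j\ge0$, are distinct.

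Given a finite set $E$, choose $j$ with $T^j(T'(p))\notin E$. For large $l$, the map $S=T^j\circ T'\circ T^l$ has range disjoint from $E$ and nonzero slope of absolute value at most $\frac14$.

**The gate.** Take $h\in\Gamma$ depending on two inputs $u,v$, and let $z$ list the others. View $\partial_uh$ and $\partial_vh$ as polynomials in $u,v$ whose coefficients are multilinear in $z$. Choose a nonzero coefficient of each. Their product is nonzero at some grid point, and fixing $z$ there gives a derived table $g(u,v)$ that depends on both inputs.

Each partial derivative of $g$ is a nonzero affine function of one variable. It has at most one zero, and absolute value at most 1 on $[0,1]$. Let $E$ consist of these zeros together with $0$ and $1$, and take $S$ as above. Then $G(u,v)=S(g(S(u),S(v)))$ has the stated properties. $\square$

The two inputs of $G$ enter separate copies of $S$. They may therefore be fed from the same node without creating repeated parents. From now on I use only $G$ and the three root priors. Write
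$$G(u,v)=\alpha+\beta u+\gamma v+\delta uv .$$
The coefficients are rational, and the derivative bounds give $|\delta|\le\frac12$.

**Lemma 6.** Given $M\ge1$ and $\xi\in(0,1)$, one can build in time $\operatorname{poly}(M/\xi)$ a formula $\Phi$ with $M$ input slots, made of $G$ gates and zeros, such that
$$\Big|\Phi(u)-c-t\sum_{i=1}^Mu_i\Big|\le\xi|t|\qquad\text{for all }u\in[0,1]^M .$$
Here $c,t$ are real numbers with $1/\operatorname{poly}(M/\xi)\le|t|\le1$. The number $t$ can be computed to any constant relative accuracy in polynomial time.

*Proof.* By filling extra slots with zeros, assume $M=2^d$. The map $p\mapsto G(p,p)$ is a $\frac12$-contraction of $[0,1]$. Let $p_*$ be its fixed point, and suppose for now that a root with prior $p_*$ is available.

In coordinates centred at $p_*$, the gate is $bu+b'v+\delta uv$, where $0<|b|,|b'|\le\frac14$. Fixing one input to $p_*$ multiplies the other centred input by $b$ or by $b'$. Multiply the first argument by $b'$ and the second by $b$, and then apply $G$. In centred coordinates this gives the gate
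$$(u,v)\mapsto\lambda(u+v+\delta uv),\qquad\lambda=bb'.$$

A complete tree of depth $d$ of these gates, with centred leaf values $e_i$, has centred value $\lambda^d\Pi_d(e)$. The polynomials satisfy
$$\Pi_{j+1}=\Pi_j+\Pi_j'+\delta\lambda^j\,\Pi_j\Pi_j',$$
where $\Pi_j'$ is a copy of $\Pi_j$ on disjoint variables. By induction, $\Pi_d$ is multilinear, has no constant term, has linear part $\sum e_i$, and has all coefficients in $[-1,1]$. If every $|e_i|\le s\le1/M$, then
$$\Big|\Pi_d(e)-\sum_ie_i\Big|\le(1+s)^M-1-Ms\le(Ms)^2 .$$

Let $K$ be the least integer with $4^{-K}\le\xi/(2M^2)$. Pass each input through $K$ multiplications by $b$, so that $e_i=b^K(u_i-p_*)$ and we may take $s=|b|^K$. With $t=\lambda^db^K$ and $c=p_*-tMp_*$, the error is at most $|t|M^2|b|^K\le\xi|t|/2$.

Both $d$ and $K$ are $O(1+\log(M/\xi))$, which gives the lower bound on $|t|$. The numbers $b,b'$ are fixed and algebraic, so $t$ can be approximated efficiently.

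Finally, replace each root of prior $p_*$ by a complete $G$-tree of depth $l$ on zeros. Its value is within $2^{-l}$ of $p_*$. By the derivative bounds, these replacements together change $\Phi$ by at most $2^{-l}$. We can arrange $2^{-l}\le\xi|t|/2$ with trees of size $O(1/(\xi|t|))$. $\square$

**Lemma 7.** Fix a prime $q$ that is sufficiently large in terms of $\Gamma$. Given $\eta\in(0,1)$ and a polynomial $Q$ of degree at most two over $\mathbb Z_q$, one can build an $\eta$-encoding of $Q:\{0,1\}^n\to\mathbb Z_q$ in time $\operatorname{poly}(n/\eta)$.

*Proof.* We may assume that $Q$ is multilinear.

**Masking an integer.** In each case below I choose an integer-valued function $N$ with
$$N(x)\equiv Q(x)+\text{const}\pmod q,\qquad |N(x)-N(x')|\le B,\qquad 1\le B=O(n^2).\tag{2}$$
Let $R=\sum_{j<s}2^jr_j$ for hidden coins $r_j$, where $s$ is least with $2^s\ge3B/\eta$. Put
$$Z=N(x)+qR .$$
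The integer $Z$ determines $Q(x)$. If $Q(x)=Q(x')$, the two laws of $Z$ are uniform on progressions of step $q$ and length $2^s$, offset by at most $B$ whole steps. They can be coupled to agree except with probability $\eta/3$. It remains to reveal $Z$ and almost nothing more.

**The case $\delta\ne0$.** Choose a positive integer $D$ such that $DG$ has integer coefficients, and assume $q>|D\delta|$. The polynomials $1$, $x_i$ and $DG(x_i,x_j)$ span the multilinear quadratics modulo $q$. So (2) holds for some
$$N(x)=\sum_{i<j}a_{ij}\,DG(x_i,x_j)+\sum_ia_ix_i,\qquad a_{ij},a_i\in\{0,\dots,q-1\}.$$

Apply Lemma 6 with $\xi=\kappa\eta^2/12$. Feed $a_{ij}D$ slots with separate copies of $G(x_i,x_j)$, feed $a_i$ slots with $x_i$, and feed $q2^j$ slots with $r_j$. There are $\operatorname{poly}(n/\eta)$ slots. Given $(x,r)$, their values are independent and their means sum to $Z$. The output therefore equals 1 with probability within $\xi|t|$ of $c+tZ$.

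The gadget outputs $C$ copies of this construction, sharing only $x$ and $r$, where
$$\frac4{\eta t^2}\le C\le\frac{16}{\eta t^2}.$$
By Chebyshev's inequality, their average differs from its conditional mean by less than $|t|/4$, except with probability $\eta$. Since $\xi<\frac14$, this identifies $Z$, which proves the revealing property.

For hiding, suppose that $(x,r)$ and $(x',r')$ give the same $Z$. The two output probabilities differ by at most $2\xi|t|$. Both lie in $[\kappa,1-\kappa]$, since the output is a $G$ gate. The Kullback–Leibler divergence for one copy is at most the $\chi^2$ divergence, which is at most $4\xi^2t^2/\kappa^2$. By Pinsker's inequality, the total variation distance for all $C$ copies is at most
$$\sqrt{\frac{2C\xi^2t^2}{\kappa^2}}\le\frac{6\xi}{\kappa\sqrt\eta}\le\frac\eta2 .$$
Adding the coupling error $\eta/3$ proves hiding.

**The case $\delta=0$.** Now the mean of every node built from $G$ is an affine function of the inputs, so a mean cannot carry $Z$. I instead place $Z$ in the covariance of two outputs, and mask both of their means.

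Here $\lambda=\beta\gamma\neq0$, and for a rational constant $\alpha'$,
$$H(u,v):=G(G(0,u),G(v,0))=\alpha'+\lambda(u+v).$$
Given the values of its leaves, a complete $H$-tree of depth $d$ outputs 1 with probability exactly $\text{const}+\lambda^d\sum(\text{leaves})$.

Call a copy of $H$ a *cell* if its inputs are input bits, mask coins or zeros. If its two inputs sum to $z$, the cell has mean $\alpha'+\lambda z$ and variance
$$V(z)=(\alpha'+\lambda z)(1-\alpha'-\lambda z).$$
This quadratic has leading coefficient $-\lambda^2$, so $v:=V(e)-V(0)\ne0$ for some $e\in\{1,2\}$. A *single cell on $a$* has inputs $(a,0)$ if $e=1$, and $(a,a)$ if $e=2$. Its variance is $V(0)+va$. A *pair cell* has inputs $(x_i,x_j)$. Its variance $V(x_i+x_j)$ contains $x_ix_j$ with coefficient $-2\lambda^2$.

Choose a positive integer $D$ such that $DV(x_i+x_j)/v$ has integer coefficients, and assume $q>|2D\lambda^2/v|$. As before, (2) holds for some
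$$N(x)=\sum_{i<j}a_{ij}\,\frac{DV(x_i+x_j)}v+\sum_ia_ix_i,\qquad a_{ij},a_i\in\{0,\dots,q-1\}.$$
Create $a_{ij}D$ pair cells on $(x_i,x_j)$, $a_i$ single cells on $x_i$, and $q2^j$ single cells on $r_j$. Call these the *shared* cells, and let $M$ be their number. Given $(x,r)$, their variances sum to $\text{const}+vZ$. Their means sum to $\text{const}+\lambda\Sigma$, where $\Sigma=\Sigma(x,r)$ is an integer in $[0,2M]$.

Form two more independent masks $R_1,R_2$ from $s'$ coins each, where $s'$ is least with $2^{s'}\ge6M/\eta$. Build two separate $H$-trees of the same depth $d$, as small as possible. The leaves of tree $i$ are the shared cells, $2^j$ private cells with inputs $(\text{coin }j\text{ of }R_i,\,0)$ for each $j<s'$, and zeros as padding. Let $o_1,o_2$ be the outputs of the trees.

Condition on $x$ and all mask coins. The cells are then independent, and $o_1,o_2$ are independent given the cells. Hence
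$$\mathbb E\,o_i=\text{const}+\lambda^{d+1}(\Sigma+R_i),\qquad \operatorname{Cov}(o_1,o_2)=\text{const}+\lambda^{2d}vZ.\tag{3}$$
The law of a pair of bits is determined by its means and covariance. So this conditional law depends only on the triple $(Z,\Sigma+R_1,\Sigma+R_2)$.

The gadget outputs $C$ copies of $(o_1,o_2)$, with different copies sharing only $x$ and the mask coins. Suppose $Q(x)=Q(x')$. First couple the two values of $Z$, and then couple each of the other two coordinates of the triple. The total failure probability is at most $\eta/3+2\cdot2M/2^{s'}\le\eta$. This proves hiding for every $C$.

For revealing, take $C=O(1/(\eta v^2\lambda^{4d}))$. By Chebyshev's inequality, this many copies estimate the covariance to error less than $|v|\lambda^{2d}/2$, except with probability $\eta$. By (3), such an estimate identifies $Z$. Since $2^d=\operatorname{poly}(n/\eta)$, the gadget has polynomial size. $\square$

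*Proof.* (Theorem 4.) Identify $x$ with an integer in $[0,2^k)$. Introduce a coin $u_a$ for each $a\in f^{-1}(1)$, and define the integer affine form
$$\ell(x,u)=\sum_{a\in f^{-1}(1)}(2^k+a)u_a-2^k-x .$$
It vanishes exactly when a single $u_a$ equals 1 and that $a$ equals $x$. Thus
$$\Pr_u[\ell(x,u)=0]=\theta f(x),\qquad\theta=2^{-|f^{-1}(1)|}.$$

Fix a prime $q>\max|\ell|$ that is large enough for Lemma 7. I hide the nonzero values of $\ell$ by multiplying by a random residue, a standard device for randomizing polynomials [11]. For a parameter $\xi$ chosen below, let $U$ be the integer formed from $\lceil\log_2(q/\xi)\rceil$ coins, and put
$$Q(x,u,U)=U\cdot\ell(x,u)\bmod q .$$
This is quadratic in the bits of $x,u,U$. For fixed $x$, its law is within $\xi$ of $\mu_{f(x)}$. Here $\mu_0$ is uniform on $\mathbb Z_q$, while $\mu_1$ is zero with probability $\theta$ and uniform otherwise.

Take a $\xi$-encoding of $Q$ from Lemma 7, and supply $u$ and $U$ by hidden coins. For each residue $z$, let $W_z$ be the output law of the encoding at one fixed argument with $Q=z$. On input $x$, the new gadget has an output law within $2\xi$ of $\sum_z\mu_{f(x)}(z)W_z$, which depends only on $f(x)$.

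The laws $\mu_0$ and $\mu_1$ are fixed and distinct, so $C=O(1/\eta)$ samples distinguish them with error at most $\eta/2$. Take $C$ independent copies of the gadget, and set $\xi=\eta/(4C)$.

Inputs with the same value of $f$ then give output laws within $4C\xi=\eta$, which proves hiding. To recover $f(x)$, decode the $C$ residues and test $\mu_0$ against $\mu_1$. The error is at most $C\xi+C\xi+\eta/2=\eta$. The construction takes time $\operatorname{poly}(1/\eta)$. $\square$

## 4 Tractability results

**Theorem 8.** If $\Gamma$ is unary or affine, $p_I(y)$ can be computed exactly in polynomial time. If $\Gamma$ is conjunctive or disjunctive, there is a constant $c<1$ such that $p_I(y)$ can be computed to error at most $c/2$ in polynomial time. The algorithms are deterministic and work for every $y$ of positive probability.

The second statement concerns a single query variable and a coarse tolerance, which is what Corollary 3 requires. I do not classify conjunctive or disjunctive libraries at smaller tolerances.

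*Proof.* For a unary library, deleting irrelevant edges leaves a forest, on which belief propagation is exact. For an affine library, every node is an affine function over $\mathbb F_2$ of independent fair bits, and Gaussian elimination gives the posterior.

Let $\Gamma$ be conjunctive, and let $c$ be its largest entry below 1. Each node $v$ is the AND of its relevant parents and an independent bit $z_v$, which equals 1 with some probability $c_v$. Hence $v$ is the AND of the bits $z_u$ for $u\in\operatorname{An}(v)$, the set consisting of $v$ and its ancestors along relevant edges. Let $K$ be the union of $\operatorname{An}(v)$ over the nodes observed to equal 1.

If $c_u=1$ for every $u\in\operatorname{An}(X)\setminus K$, the posterior is 1. Otherwise choose such a $u$ with $c_u\le c$. After conditioning the bits indexed by $K$ to equal 1, the other bits remain independent, and the remaining evidence is a decreasing event. Harris's inequality [12] states that an increasing event and a decreasing event are nonpositively correlated under a product measure. So
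$$p_I(y)\le P(z_u=1\mid Y=y)\le c,$$
and the answer $c/2$ suffices. Exchanging 0 and 1 gives the disjunctive case. $\square$

The last result shows that the assumptions in Theorem 2(a) and (b) cannot be weakened in general. It applies the standard inversion argument of [3]. Call $\Gamma$ **contractive** if $k\theta<1$, where $k$ is its largest arity and $\theta$ is the largest difference between two entries of one table.

**Theorem 9.** Suppose that there is an explicit $(\epsilon,\nu)$-hard ensemble of $\Gamma$-schemas, for some $\epsilon>0$ and $\nu<1$. Then one-way functions exist. If $\Gamma$ is contractive, they exist in $\mathbf{NC}^1$.

**Corollary 10.** Let $\Gamma$ be generic and contractive, let $0<\epsilon<\frac12$, and let $1/\lceil1/(2\epsilon)\rceil<\nu<1$. An explicit $(\epsilon,\nu)$-hard ensemble of $\Gamma$-schemas exists if and only if a one-way function exists in $\mathbf{NC}^1$.

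The corollary combines Theorems 2(a) and 9. It applies to the example in Section 1.2.

*Proof.* (Theorem 9.) Let $r\mapsto(\tilde X(r),\tilde Y(r))$ be a polynomial-time sampler whose law is within $o(1)$ of that of $(X,Y)$. Suppose that $\tilde Y$ is not distributionally one-way. Then some PPT algorithm $B$ achieves distance at most $1/n$ in Definition 5 for infinitely many $n$.

Along those $n$, the pair $(\tilde X(B(Y)),Y)$ is within $o(1)$ of $(X,Y)$. Equivalently,
$$\mathbb E\,\big|\Pr[\tilde X(B(Y))=1\mid Y]-p_I(Y)\big|=o(1).$$
Averaging $n$ runs estimates the posterior with success probability tending to 1 along those $n$, contradicting hardness. So $\tilde Y$ is distributionally one-way, and Proposition 1 gives a one-way function.

For contractive $\Gamma$, it remains to choose the sampler in $\mathbf{NC}^1$. Give each node $v$, with table $g$, an independent uniform $U_v\in[0,1)$. Set $v=1$ exactly when $U_v<g(\text{parents})$. Call $v$ *open* if $\min g\le U_v<\max g$, an event of probability at most $\theta$. A node that is not open ignores its parents.

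Start every node at 0, and update all nodes in parallel for $d$ rounds, using the same $U_v$ in each round. By induction on $d$, a node can end with the wrong value only if a directed path of $d$ open nodes ends at it. This has probability at most $(k\theta)^d$. A suitable $d=O(\log n)$ therefore makes all nodes correct with probability $1-o(1)$.

Truncating each $U_v$ to $O(\log n)$ bits adds error $o(1)$. All comparisons with table entries can be made in parallel at the start, after which each round has constant depth. The sampler is thus in $\mathbf{NC}^1$, and Proposition 1 completes the proof. $\square$

## References

[1] G. Matheos. Are there Bayesian networks in which posterior inference is often difficult? Manuscript, May 2024.

[2] P. Dagum and M. Luby. Approximating probabilistic inference in Bayesian belief networks is NP-hard. *Artificial Intelligence* 60, 1993.

[3] R. Impagliazzo and M. Luby. One-way functions are essential for complexity based cryptography. FOCS, 1989.

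[4] R. Impagliazzo and L. Levin. No better ways to generate hard NP instances than picking uniformly at random. FOCS, 1990.

[5] Y. Liu. On the complexity of Bayesian signal processing. arXiv:2608.29840, 2026.

[6] W. Evans and L. Schulman. Signal propagation and noisy circuits. *IEEE Transactions on Information Theory* 45, 1999.

[7] E. Post. *The Two-Valued Iterative Systems of Mathematical Logic.* Princeton University Press, 1941.

[8] J. Håstad, R. Impagliazzo, L. Levin and M. Luby. A pseudorandom generator from any one-way function. *SIAM Journal on Computing* 28, 1999.

[9] I. Haitner, O. Reingold and S. Vadhan. Efficiency improvements in constructing pseudorandom generators from one-way functions. *SIAM Journal on Computing* 42, 2013.

[10] B. Applebaum, Y. Ishai and E. Kushilevitz. Cryptography in $\mathbf{NC}^0$. *SIAM Journal on Computing* 36, 2006.

[11] Y. Ishai and E. Kushilevitz. Randomizing polynomials: a new representation with applications to round-efficient secure computation. FOCS, 2000.

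[12] T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society* 56, 1960.
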